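\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,natbib,hyperref}
\usepackage{geometry}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A short proof of the large-sample properties of exponentially censored moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-negative laws with intractable densities can be fitted and tested through the derivatives of the empirical Laplace transform, taken at the point where this transform equals $1/e$. The method rests on a theorem of Barabesi, Di Noia, Marcheselli, Pisani and Pratelli, which gives strong consistency, joint asymptotic normality and a consistent covariance estimator. We give a short proof of the whole theorem. The existence, consistency and linear expansion of the data-driven point all follow from the sign of one expression at two explicit points. Neither the Glivenko-Cantelli Theorem nor the differentiation of an inverse function is needed. The same argument covers laws with a large mass at zero.
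\end{abstract}

\section{Introduction}\label{SecIntro}

For several useful laws on the half-line, the Laplace transform is elementary while the density is not. The positive stable and Tweedie distributions are the standard instances (see e.g.\ \citealp{NOLAN}, \citealp{HOUGAARD}). Their likelihood is costly to evaluate and their mean may be infinite, so it is natural to base inference on the transform.

To this end, \cite{BDMPP} use the exponentially censored moments $E(X^re^{-aX})$. They estimate these moments at the random point $A$ where the empirical Laplace transform equals $1/e$. Their main result, Proposition 1 of that article, describes the joint large-sample behaviour of $A$ and of the estimated moments. All their estimators and goodness-of-fit (GOF) tests are then handled by the Delta Method. A version for count data is due to \cite{DMPP}. Much earlier, roots of equations in the empirical Laplace transform, and statistics evaluated at such roots, were studied by \cite{CT}.

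The proofs of \cite{BDMPP} and \cite{DMPP} proceed in stages. They first show that the root exists and is consistent, with the help of the Glivenko-Cantelli Theorem. They then control empirical derivatives at random intermediate points, and finally linearize the root. Textbook treatments of estimating equations also separate consistency from linearization (see e.g.\ \citealp[Chapter 5]{VDV}).

Here we replace these stages by a single one. If $a_*$ denotes the population counterpart of $A$, the natural guess for $A-a_*$ is an explicit sample mean $D_n$. We verify the guess by observing that the empirical transform crosses $1/e$ between $a_*+(1-\varepsilon)D_n$ and $a_*+(1+\varepsilon)D_n$. This proves at once that $A$ exists, that it is strongly consistent, and that $A-a_*=D_n\{1+o(1)\}$.

The underlying ideas are classical. Locating a root by a change of sign goes back at least to \cite{CRAMER}, and \cite{HUBER} derived limit laws from the sign of a monotone estimating function. \cite{HP} obtain consistency and normality together by trapping an estimator near its linear approximation, and \cite{KUCHI} gives deterministic bounds of the same kind. Our contribution is to reduce the theorem of \cite{BDMPP} to a two-point version of this principle, applied along each sample path.

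Section \ref{SecPreli} fixes the notation. Section \ref{SecMain} contains the theorem and its proof, and Section \ref{SecZero} treats laws with a large mass at zero. The comparison with earlier proofs is completed in Section \ref{SecDiscu}.

\section{Preliminaries}\label{SecPreli}

Throughout, $X$ is a non-negative random variable (r.v.), $p=P(X=0)$, and $X_1,X_2,\ldots$ are independent copies of $X$. No parametric form and no moment condition is assumed. For $s>0$ and $r=0,1,\ldots$, put
\begin{gather*}
m_{r,s}=E(X^re^{-sX}),\qquad \widehat m_{r,s}=\frac1n\sum_{i=1}^nX_i^re^{-sX_i},
\end{gather*}
with $0^0=1$. Each function $x\mapsto x^re^{-sx}$ is bounded on $[0,\infty[$. The case $r=0$ gives the Laplace transform $L_X(s)=m_{0,s}$ and its empirical version $L_n(s)=\widehat m_{0,s}$.

Suppose that $p<1/e$. Since $L_X$ decreases continuously and strictly from $1$ to $p$, there is a unique $a_*>0$ with $L_X(a_*)=e^{-1}$, and $m_{1,a_*}>0$. The continuous function $L_n$ is either strictly decreasing or identically one, so the equation
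\begin{gather}\label{root}
L_n(A)=e^{-1}
\end{gather}
has at most one solution $A>0$. When there is none, $A$ and the statistics built on it are given arbitrary fixed values. The proof will show that, almost surely, this happens for only finitely many $n$.

\begin{example}\label{ExaLaws}
The positive stable law has $L_X(s)=\exp(-\lambda s^\gamma)$, with $\gamma\in\,]0,1]$ and $\lambda>0$, so that $p=0$ and $a_*=\lambda^{-1/\gamma}$. The Tweedie law with $\gamma<0$ and $\lambda,\theta>0$ has $L_X(s)=\exp[\lambda\{(\theta+s)^\gamma-\theta^\gamma\}]$. In this case $p=\exp(-\lambda\theta^\gamma)$, which may lie on either side of $1/e$.
\end{example}

We use three standard facts from probability. If $\overline Z$ is the mean of $n$ independent copies of a bounded random vector $Z$, then $\overline Z\to E(Z)$ almost surely (Law of Large Numbers). Moreover, $\sqrt n\{\overline Z-E(Z)\}$ converges in distribution to the centered, possibly singular, normal law with the covariance matrix of $Z$ (Central Limit Theorem). Finally, adding a term which tends to zero in probability does not change a limit in distribution (Slutsky's Lemma).

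\section{Parameter estimation and GOF testing}\label{SecMain}

Fix $k\geq1$ and write
\begin{gather*}
M=(m_{1,a_*},\ldots,m_{k,a_*},a_*),\qquad \widehat M=(\widehat m_{1,A},\ldots,\widehat m_{k,A},A).
\end{gather*}
Let $\Sigma$ be the covariance matrix of the bounded random vector $Z=(V_1,\ldots,V_k,W)$, where
\begin{gather}\label{VW}
V_r=e^{-a_*X}\Big(X^r-\frac{m_{r+1,a_*}}{m_{1,a_*}}\Big),\qquad W=\frac{e^{-a_*X}}{m_{1,a_*}}.
\end{gather}
Let $Z_i$ be this vector computed at $X_i$, and let $\overline Z$ be the mean of $Z_1,\ldots,Z_n$. The plug-in version of $Z_i$ is $\widehat Z_i=(\widehat V_{1,i},\ldots,\widehat V_{k,i},\widehat W_i)$, where
\begin{gather*}
\widehat V_{r,i}=e^{-AX_i}\Big(X_i^r-\frac{\widehat m_{r+1,A}}{\widehat m_{1,A}}\Big),\qquad \widehat W_i=\frac{e^{-AX_i}}{\widehat m_{1,A}}.
\end{gather*}
We can now state Proposition 1 of \cite{BDMPP}, with the consistency of the covariance estimator taken in the almost sure sense.

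\begin{proposition}\label{ProMain}
Let $p<1/e$. Almost surely, \eqref{root} has a solution for all large $n$. Moreover, as $n\to\infty$,
\begin{enumerate}
\item[(i)] $\widehat M\to M$ almost surely;
\item[(ii)] $\sqrt n(\widehat M-M)$ converges in distribution to $\mathrm N_{k+1}(0,\Sigma)$;
\item[(iii)] the sample covariance matrix of $\widehat Z_1,\ldots,\widehat Z_n$ converges almost surely to $\Sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $a=a_*$ and $m_r=m_{r,a}$. For each $r\geq0$ the function $x^{r+2}e^{-ax/2}$ is bounded, so Taylor's formula in $t$ gives
\begin{gather}\label{taylor}
x^re^{-(a+t)x}=x^re^{-ax}-t\,x^{r+1}e^{-ax}+O(t^2),
\end{gather}
uniformly in $x\geq0$ and $|t|\leq a/2$. By the Law of Large Numbers, almost surely $\widehat m_{r,a}\to m_r$ for every $r$. Fix such an outcome. Averaging \eqref{taylor} over the sample, we get, for any sequence $t_n\to0$,
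\begin{gather}\label{expand}
\widehat m_{r,a+t_n}=\widehat m_{r,a}-t_n\{m_{r+1}+o(1)\}.
\end{gather}

Put $D_n=\{L_n(a)-e^{-1}\}/m_1$, which tends to zero. For any constant $u$, the choice $r=0$ and $t_n=uD_n$ in \eqref{expand} yields
\begin{gather}\label{sign}
L_n(a+uD_n)-e^{-1}=m_1D_n\{1-u+o(1)\}.
\end{gather}
Let $\varepsilon>0$. For large $n$, the factor in braces is positive at $u=1-\varepsilon$ and negative at $u=1+\varepsilon$. By continuity, the left-hand side vanishes at some $u$ in between (trivially so if $D_n=0$). Hence the solution $A$ exists and $|A-a-D_n|\leq\varepsilon|D_n|$. Since $\varepsilon$ is arbitrary, this bound and \eqref{expand} with $t_n=A-a$ give
\begin{gather*}
A-a=D_n+D_n\,o(1),\qquad \widehat m_{r,A}-m_r=(\widehat m_{r,a}-m_r-m_{r+1}D_n)+D_n\,o(1).
\end{gather*}
By \eqref{VW}, the leading terms are the centered sample means of $W$ and $V_r$. Thus, almost surely,
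\begin{gather}\label{linear}
\widehat M-M=\overline Z-E(Z)+D_n\,o(1).
\end{gather}
Claim (i) follows from the Law of Large Numbers. By the Central Limit Theorem, $\sqrt n\{\overline Z-E(Z)\}$ converges in distribution to $\mathrm N_{k+1}(0,\Sigma)$. Its last coordinate $\sqrt nD_n$ is therefore bounded in probability, so $\sqrt nD_n\,o(1)\to0$ in probability and Slutsky's Lemma gives (ii).

Finally, (i) also holds with $k+1$ in place of $k$, and \eqref{taylor} shows that $x^re^{-Ax}\to x^re^{-ax}$ uniformly in $x\geq0$. Hence $\max_{i\leq n}\|\widehat Z_i-Z_i\|\to0$ almost surely. Since $Z$ is bounded, the sample covariance matrices of the $\widehat Z_i$ and of the $Z_i$ differ by $o(1)$. The latter tends almost surely to $\Sigma$ by the Law of Large Numbers, which proves (iii).
\end{proof}

\begin{remark}
The same expansion gives a rate for the remainder in \eqref{linear}. Let $\delta_n=\max_{0\leq r\leq k+1}|\widehat m_{r,a}-m_r|$. Since $A-a=O(\delta_n)$, averaging \eqref{taylor} at $t=A-a$ gives
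\begin{gather*}
\widehat m_{r,A}=\widehat m_{r,a}-(A-a)m_{r+1}+O(\delta_n^2),\qquad r=0,\ldots,k.
\end{gather*}
The case $r=0$ reads $A-a=D_n+O(\delta_n^2)$. Substituting it in the other cases shows that the remainder is $O(\delta_n^2)$. By the Law of the Iterated Logarithm, $\delta_n^2=O(n^{-1}\log\log n)$ almost surely. For second-order results on the inverse empirical Laplace transform, see \cite{BV}.
\end{remark}

Estimators and tests are obtained from Proposition \ref{ProMain} exactly as in \cite{BDMPP}. Let $h$ be continuously differentiable near $M$, with Jacobian matrix $J$ at $M$. Then $h(\widehat M)\to h(M)$ almost surely. By the Delta Method, $\sqrt n\{h(\widehat M)-h(M)\}$ has a centered normal limit with covariance matrix $J\Sigma J^\top$, whose plug-in estimator is strongly consistent by (i) and (iii). One gets an estimator when $h(M)$ is the parameter, and a GOF statistic when $h(M)=0$ under the model.

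\begin{example}
For the positive stable law, differentiation of $L_X$ gives $m_{1,a_*}=\gamma/(ea_*)$ and $m_{2,a_*}=m_{1,a_*}/a_*$. Hence $\widehat\gamma=eA\widehat m_{1,A}$ estimates $\gamma$, and its asymptotic variance is the variance of
\begin{gather*}
e(a_*V_1+m_{1,a_*}W)=a_*Xe^{1-a_*X}.
\end{gather*}
Likewise, the GOF statistic $\sqrt n(A\widehat m_{2,A}-\widehat m_{1,A})$ has a centered normal limit, with the variance of $a_*V_2-V_1+m_{2,a_*}W$. These expressions agree with Propositions 2 and 3 of \cite{BDMPP}.
\end{example}

\section{Inference for distributions with many zeroes}\label{SecZero}

When $p\geq1/e$, as may happen for the Tweedie law of Example \ref{ExaLaws}, $L_X$ never reaches $1/e$. For this case \cite{BDMPP} propose the levels
\begin{gather*}
c_*=e^{-1}+(1-e^{-1})p,\qquad \widehat c_n=e^{-1}+(1-e^{-1})\widehat p_n,
\end{gather*}
where $\widehat p_n$ is the proportion of zeroes in the sample. They remark that an analogue of their result holds, without giving its covariance matrix or a proof. The argument above supplies both.

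Let $p<1$, so that $p<c_*<1$. In this section $a_*$ and $A$ are defined by $L_X(a_*)=c_*$ and $L_n(A)=\widehat c_n$. The second equation has exactly one solution as soon as some observation is positive, hence almost surely for large $n$.

\begin{proposition}\label{ProZero}
Let $p<1$. With these definitions, claims (i)--(iii) of Proposition \ref{ProMain} hold when \eqref{VW} is replaced by
\begin{gather*}
V_r=X^re^{-a_*X}-m_{r+1,a_*}W,\qquad W=\frac{e^{-a_*X}-(1-e^{-1})\mathbf 1_{\{X=0\}}}{m_{1,a_*}},
\end{gather*}
and $\widehat Z_i$ is obtained by substituting $X_i$, $A$ and $\widehat m_{j,A}$ for $X$, $a_*$ and $m_{j,a_*}$.
\end{proposition}

\begin{proof}
Again write $a=a_*$ and $m_r=m_{r,a}$. Expansions \eqref{taylor} and \eqref{expand} are valid for any $a>0$. Put $D_n=\{L_n(a)-\widehat c_n\}/m_1$. Since $E(W)=e^{-1}/m_1$, this is the centered sample mean of the new $W$, and it tends to zero almost surely. Then \eqref{expand} gives \eqref{sign} with $\widehat c_n$ in place of $e^{-1}$. The centered sample mean of $V_r$ is still $\widehat m_{r,a}-m_r-m_{r+1}D_n$, and $Z$ is still bounded. Therefore the proof of Proposition \ref{ProMain} applies unchanged from \eqref{sign} onwards.
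\end{proof}

\section{Discussion and concluding remarks}\label{SecDiscu}

The original proof of Proposition \ref{ProMain} has three analytic steps. The first bounds $|L_n-L_X|$ by the Kolmogorov distance and applies the Glivenko-Cantelli Theorem. The second applies the Mean Value Theorem to each observation, and then needs a law of large numbers at intermediate points which depend on the whole sample. The third expands the random inverse function $L_n^{-1}$, and needs a remainder which is uniform in $n$. None of these steps occurs above. Their work is done by the deterministic expansion \eqref{taylor} and the change of sign in \eqref{sign}, with no distinction between $p=0$ and $0<p<1/e$.

General methods for estimating equations also apply to this problem, but they require more once their proofs are included. The textbook route establishes existence and consistency first (for instance by monotonicity, as in \citealp[Lemma 5.10]{VDV}). It then expands the equation at the unknown root, controls the resulting random slope and divides by it. The method of \cite{HP} merges consistency and normality through two lemmas on convex functions. Its conclusions hold in probability, so claim (i) would need a further argument. The bounds of \citet[Theorems 2.1 and 2.2]{KUCHI} hold along each sample path and are the closest in form to \eqref{linear}. They rest on the Banach Fixed Point Theorem and on a contraction estimate over a ball.

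Those methods have a wider scope, since they allow several unknowns. In the present problem only the scalar $A$ is defined implicitly, however large $k$ may be. This is why two evaluations of $L_n$ are enough to locate it with the accuracy that the whole theorem requires.

\begin{thebibliography}{99}

\bibitem[Barabesi et~al.(2026)]{BDMPP}
Barabesi, L., Di Noia, A., Marcheselli, M., Pisani, C., and Pratelli, L. (2026).
Estimation and goodness-of-fit testing for non-negative random variables with explicit Laplace transform.
\emph{Statistica Sinica}, 36:1367--1388. arXiv:2405.15041.

\bibitem[Beirlant and Vanmarcke(1992)]{BV}
Beirlant, J. and Vanmarcke, A. (1992).
A note on Bahadur-Kiefer-type expansions for the inverse empirical Laplace transform.
\emph{Statistics \& Probability Letters}, 15(4):305ff.

\bibitem[Cram\'er(1946)]{CRAMER}
Cram\'er, H. (1946).
\emph{Mathematical Methods of Statistics}. Princeton University Press.

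\bibitem[Cs\"org\H{o} and Teugels(1990)]{CT}
Cs\"org\H{o}, S. and Teugels, J.~L. (1990).
Empirical Laplace transform and approximation of compound distributions.
\emph{Journal of Applied Probability}, 27:88--101.

\bibitem[Di~Noia et~al.(2023)]{DMPP}
Di Noia, A., Marcheselli, M., Pisani, C., and Pratelli, L. (2023).
Censoring heavy-tail count distributions for parameter estimation with an application to stable distributions.
\emph{Statistics \& Probability Letters}, 202:109903. arXiv:2212.11697.

\bibitem[Hjort and Pollard(1993)]{HP}
Hjort, N.~L. and Pollard, D. (1993).
Asymptotics for minimisers of convex processes.
Preprint, arXiv:1107.3806.

\bibitem[Hougaard(1986)]{HOUGAARD}
Hougaard, P. (1986).
Survival models for heterogeneous populations derived from stable distributions.
\emph{Biometrika}, 73:387--396.

\bibitem[Huber(1964)]{HUBER}
Huber, P.~J. (1964).
Robust estimation of a location parameter.
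\emph{Annals of Mathematical Statistics}, 35:73--101.

\bibitem[Kuchibhotla(2018)]{KUCHI}
Kuchibhotla, A.~K. (2018).
Deterministic inequalities for smooth M-estimators.
Preprint, arXiv:1809.05172.

\bibitem[Nolan(2020)]{NOLAN}
Nolan, J.~P. (2020).
\emph{Univariate Stable Distributions: Models for Heavy Tailed Data}. Springer.

\bibitem[van~der Vaart(1998)]{VDV}
van der Vaart, A.~W. (1998).
\emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}
\end{document}
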